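# HOW MANY FUNDS DOES A DEVIATION MEASURE NEED?

Claude

*Autonomous unpublished manuscript*

### Abstract

With standard deviation, two risky funds span the efficient portfolios for all target returns and all risk-free rates. With a general deviation measure this can fail. We show that the worst-case extent of the failure is governed by the asymmetry κ of the measure, the largest factor by which reversing a position can raise its deviation.

When κ is finite, k funds match the master funds of positive type, at all risk-free rates below the threshold, to within a factor 1 + (1+κ)^{1/k}. The exponent 1/k is best possible: on an atomless probability space, every law-invariant, lower semicontinuous deviation measure has a worst-case loss of at least c(k,η)κ^{1/k−η}, for any small η > 0. For lower semideviation, no fixed number of funds gives any finite guarantee.

For CVaR deviation at a level α ≤ 1/2, the worst-case loss of the best two funds over the entire efficient sets is exactly 2/(3α). The worst-case number of funds needed for a loss of 1+ε, with ε ≤ 1, has order ε^{−1/2} log(1/α). With m ≥ 3 linear constraints in place of the usual two, the order becomes ε^{−(m−1)/2} α^{−(m−2)/2}, up to constants depending on m.

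**Keywords:** *deviation measures, conditional value-at-risk, two-fund theorem, master fund, efficient frontier, projection constants, approximation by polytopes.*

## 1 Introduction

Mean-variance theory offers two ways of reducing a market to a few funds. At a given risk-free rate, one risky fund is enough. As the rate or the target return varies, two risky funds are enough [11]. Rockafellar, Uryasev and Zabarankin [16] extended the first statement to general deviation measures. They also located the threshold for the risk-free rate below which the fund is a net long position, a "master fund of positive type." Of the second statement they remarked that there is "no hope at all" of a generalization, because it rests on a quadratic structure [16, footnote 11].

That remark concerns exact spanning. Our aim is to determine how far the theory of [16] can be taken when a loss of efficiency is tolerated. We fix one deviation measure and let a fund provider, who knows the market, choose k funds. Investors may hold them long or short. The loss is the factor by which this restriction raises the least attainable deviation.

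Our first result is a two-fund theorem with a sharp constant. The second identifies the best exponent of the asymmetry in the loss of k funds. Its lower bound holds for each law-invariant, lower semicontinuous measure separately, in markets with independent returns. Within that class, a market-independent approximate fund theorem exists exactly when the asymmetry is finite. The third result determines the order of the worst-case number of funds for CVaR deviation, at every level α ≤ 1/2 and every tolerance. One additional linear constraint, such as a target factor exposure, changes the growth of that number in 1/α from logarithmic to polynomial.

Earlier work on separation has mostly sought conditions under which it is exact, for instance on the distribution of returns [13, 17]. Approximate trade-off curves have been studied in [8, 14]. We borrow the idea of a geometric grid from that literature, where the size bounds depend on the numerical range of the objectives. Our bounds do not depend on the market. Our lower bounds must also exclude every subspace of a given dimension, which is more than excluding every short list of portfolios.

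The closest mathematical precedents are in convex geometry. The two-fund constant is derived from Grünbaum's conjecture on projection constants [10], proved by Chalmers and Lewicki [5] and again in [7]. The count of funds leads to a problem treated by Barvinok [3]: approximating a convex body K ⊂ ℝ^m with −K ⊂ κK by a polytope, to within a factor 1+ε about the origin. For small ε he obtained roughly (κ/ε)^{m/2} vertices, with control over the dimension. In fixed dimension, rescaling the results of [4] or [12] gives (κ/ε)^{(m−1)/2}. We obtain the optimal order in fixed dimension. For ε ≤ 1 it is smaller than the latter bound by a factor √κ when m ≥ 3, and it is logarithmic in κ when m = 2.

## 2 Deviation and Asymmetry

The probability space Ω is atomless throughout. As in [15, 16], a *deviation measure* is a functional 𝒟: ℒ²(Ω) → [0,∞] that is positively homogeneous, subadditive, unchanged by adding constants, and zero exactly on the constants. It is *law invariant* if 𝒟(X) depends only on the distribution of X. Lower semicontinuity refers to the ℒ² norm.

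**Definition 1** (asymmetry). *The asymmetry of 𝒟 is*

$$\kappa=\kappa(\mathcal D)=\sup\ \mathcal D(-X)/\mathcal D(X)\in[1,\infty],$$

*where X ranges over the nonconstant random variables with 𝒟(X) and 𝒟(−X) finite. We assume that such variables exist.*

Symmetric measures have κ = 1. Lower semideviation and the lower range EX − inf X have κ = ∞. Indeed, on the indicator of an event of probability p, their ratios are √((1−p)/p) and (1−p)/p. For finite κ we put

$$\varphi(t)=\max\{t,-\kappa t\}=\tfrac{\kappa+1}{2}|t|-\tfrac{\kappa-1}{2}\,t. \tag{1}$$

The CVaR deviation 𝒟_α(X) = CVaR_α(X − EX) has the dual representation [15]

$$\mathcal D_\alpha(X)=\max\{E[ZX] : EZ=0,\ -(1-\alpha)/\alpha\le Z\le 1\}. \tag{2}$$

We always take 0 < α ≤ 1/2. The next two propositions supply the random variables for all our examples.

**Proposition 1** (disjoint events). *The asymmetry of 𝒟_α is κ = (1−α)/α. If A₁, …, A_n are disjoint events of probability p = α/n and X_j = 1_{A_j}/p − 1, then*

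$$\mathcal D_\alpha\Big(\sum_j u_jX_j\Big)=\sum_j\varphi(u_j)\quad\text{for all }u\in\mathbb R^n.$$

**Proof.** Put κ = (1−α)/α. If Z is feasible in (2), so is −Z/κ. Hence the asymmetry is at most κ.

For feasible Z, the number z_j = E[ZX_j] is the average of Z on A_j, so it lies in [−κ,1]. Every z ∈ [−κ,1]^n occurs: take Z = z_j on A_j, and Z = −pΣz_j/(1−α) ∈ [−1/κ,1] elsewhere. This proves the formula, and the formula shows that the ratio κ is attained. □

**Proposition 2** (independent copies). *Let 𝒟 be law invariant and lower semicontinuous, and let 1 < κ₀ < κ(𝒟). For every n there are independent, identically distributed X₁, …, X_n with EX_j = 0, 𝒟(X_j) = 1 and 𝒟(−X_j) < ∞, such that*

$$\mathcal D\Big(\sum_j u_jX_j\Big)\le 1\quad\Longrightarrow\quad -1/\kappa_0\le u_j\le 1\ \text{ for all } j.$$

**Proof.** Take independent copies of an X with EX = 0, 𝒟(X) = 1 and κ₀ ≤ 𝒟(−X) < ∞. We use a standard averaging argument; cf. [6].

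Fix j. Let X′, Y₁, Y₂, … be independent, with X′ distributed as X and each Y_l distributed as Σ_{s≠j} u_sX_s. By convexity and law invariance, u_jX′ + (Y₁+⋯+Y_N)/N has deviation at most 1. It converges in ℒ² to u_jX′. Therefore 𝒟(u_jX) ≤ 1, which gives the claim. □

## 3 Portfolio Framework

A market consists of risky instruments with rates of return r = (r₁, …, r_n) and means r̄. A portfolio x ∈ ℝ^n has price π = Σx_j, expected gain ζ = xᵀr̄, and deviation f(x) = 𝒟(xᵀr). Write Tx = (π,ζ).

We also allow T to have m ≥ 2 rows, the additional ones recording other linear characteristics of a portfolio. Unless m is mentioned, m = 2, and the following assumptions are then those of [16].

**Basic Assumptions.**

- (A1) The variable xᵀr is nonconstant whenever x ≠ 0.
- (A2) The map T is onto ℝ^m.
- (A3) All the values 𝒟(r_j) and 𝒟(−r_j) are finite.

The function f is then finite, sublinear and positive off the origin, with compact level sets. A family of k funds spans a subspace V ⊂ ℝ^n of dimension at most k. Define

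$$d_V(v)=\inf\{f(x): x\in V,\ Tx=v\},\qquad K_V=\{Tx: x\in V,\ f(x)\le 1\},$$

and, for m = 2 and a risk-free rate r₀,

$$h_V(r_0)=\max\{\zeta-r_0\pi:(\pi,\zeta)\in K_V\}.$$

We omit the subscript when V = ℝ^n. The functions d(1,·) and d(−1,·) describe the positive and negative efficient sets of [16].

The number h(r₀) is the greatest expected excess gain per unit of deviation. Up to positive scaling, the portfolios attaining it are the basic funds of [16]. By [16, Theorem 5], there is a threshold r̂₀⁻ such that all of them have positive price if and only if r₀ < r̂₀⁻. Scaled to price 1, they are then the master funds of positive type.

**Definition 2** (losses and numbers of funds). *The loss of V on the efficient sets, and its loss on the master funds of positive type, are*

$$\Lambda(V)=\sup_{v\ne0}\frac{d_V(v)}{d(v)},\qquad \Lambda^+(V)=\sup_{r_0<\hat r_0^-}\frac{h(r_0)}{h_V(r_0)}.$$

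*For m = 2, taking the infimum over dim V ≤ k and then the supremum over markets gives Λ_k(𝒟) and Λ_k⁺(𝒟).*

*The number N_m(𝒟,ε) is the least k such that every market with m characteristics has a V with dim V ≤ k and Λ(V) ≤ 1+ε. The number N⁺(𝒟,ε) is defined in the same way from Λ⁺, with m = 2.*

The set K is a convex body with 0 in its interior, and −K ⊂ κK when κ is finite. Since d_V is the gauge of K_V, the loss Λ(V) is the least λ with K ⊂ λK_V. Equivalently, it is the supremum of the ratio of the support functions of K and K_V. In particular,

$$1\le\Lambda^+(V)\le\Lambda(V).$$

Each point of K comes from a portfolio with f ≤ 1. Hence any k points Y ⊂ K with K ⊂ λ conv Y yield k funds with loss at most λ.

Our examples use convenient units. Replacing each r_j by r* + a r̄_j + b(r_j − r̄_j) and r₀ by r* + a r₀, with a, b > 0, changes neither loss. The means and the finitely many risk-free rates used in an example can thus be placed in any prescribed interval. For small a/b there is no arbitrage at those rates, because 0 is interior to the convex hull of the support of r − r̄.

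## 4 Two Funds and the Efficient Sets

We use Grünbaum's conjecture in the following proved form [5], [7, Theorems 1.1 and 2.4]. If μ is a probability vector and the vectors w_j ∈ ℝ² satisfy Σμ_j w_j w_jᵀ = I, then

$$\sum_{i,j}\mu_i\mu_j|w_i^\top w_j|\le 4/3. \tag{3}$$

For κ = 1, the next theorem is the dual form of that result, and its proof is the usual duality argument for projections. The additional observation is that the linear term in (1) contributes with a favorable sign.

**Theorem 1** (two-fund theorem with the best constant). *Every deviation measure of finite asymmetry satisfies Λ₂(𝒟) ≤ 2(1+κ)/3. For CVaR deviation with α ≤ 1/2,*

$$\Lambda_2(\mathcal D_\alpha)=\frac{2}{3\alpha},$$

*and this value is attained in a market with three instruments and four scenarios.*

**Proof.** Put λ = 2(1+κ)/3 and fix η > 0. Choose finitely many portfolios x^j with f(x^j) ≤ 1 whose images v_j = Tx^j satisfy K ⊂ (1+η) conv{v_j}.

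Any family u = (u_j) in ℝ² with Σv_j u_jᵀ = I defines a linear map Lv = Σ(u_jᵀv)x^j. It satisfies TL = I and f(Lv) ≤ Σφ(u_jᵀv). For a probability vector μ, let

$$g(\mu)=\inf_u\sum_{i,j}\mu_i\,\varphi(u_j^\top v_i).$$

When all μ_j > 0, put S = Σμ_j v_j v_jᵀ, u_j = μ_j S⁻¹v_j and w_j = S^{−1/2}v_j. By (1) and (3),

$$g(\mu)\le\frac{\kappa+1}{2}\sum_{i,j}\mu_i\mu_j|w_i^\top w_j|-\frac{\kappa-1}{2}\Big|\sum_j\mu_jw_j\Big|^2\le\lambda.$$

As g is concave and nonnegative, this bound extends to every μ. The minimax theorem now gives a u with f(Lv_i) ≤ λ+η for all i. Thus f(Lv) ≤ (1+η)(λ+η)d(v) for all v. These maps L stay bounded as η → 0, and the range of a limit map has loss at most λ.

For the example we use a construction that will be needed again. Let v₁, …, v_n span ℝ^m and have nonzero first coordinates π_j. Give instrument j the characteristics v_j/π_j and the centered return X_j/π_j, with X_j as in Proposition 1. In the coordinates u_j = x_j/π_j,

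$$Tx=\sum_j u_jv_j,\qquad f(x)=\sum_j\varphi(u_j). \tag{4}$$

Take v₁ = (1,0), v₂ = (1,1) and v₃ = −v₁−v₂. A subspace of dimension at most 2 with finite loss is complementary to ker T = ℝ(1,1,1). It therefore has the form {cᵀu = 0} with Σc_j = 1.

Choose j with c_j ≥ 1/3. The only point of the subspace over v_j is the jth unit vector minus c_j(1,1,1). Its deviation is at least 1 − c_j + 2κc_j ≥ λ, whereas d(v_j) ≤ 1. Finally, 1+κ = 1/α. □

Theorem 1 covers both efficient sets in their entirety, including the branches that no investor would choose. We turn next to the master funds of positive type alone.

## 5 Several Funds and the Risk-Free Rate

**Proposition 3** (a menu of funds). *Let κ < ∞ and ρ = (1+κ)^{1/k}. Every market has k funds of price 1 such that, at each r₀ < r̂₀⁻, one of them earns an expected excess gain of at least h(r₀)/(1+ρ) per unit of deviation.*

*Moreover, every planar convex body K with 0 in its interior and −K ⊂ κK contains a set Y of at most 4k points with K ⊂ (1+ρ) conv Y.*

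**Proof.** Let (0,ζ₀), with ζ₀ > 0, be a boundary point of K. Let ζ − r̂π = ζ₀ be a supporting line there. For r₀ ≥ r̂, no point of positive price does better than (0,ζ₀), so r̂₀⁻ ≤ r̂.

Use the coordinates (π,y), where y = (ζ − r̂π)/ζ₀. Then O = (0,1) belongs to K, and −κ ≤ y ≤ 1 on K. For r₀ < r̂, the excess gain is a positive multiple of ℓ = y + tπ for some t > 0.

Let P_l maximize π over K ∩ {y ≥ 1−ρ^l}. Our k points are

$$W=\frac{P_1+\rho O}{1+\rho},\quad P_1,\ \dots,\ P_{k-1}.$$

All have positive price. Let Q = (π,y) maximize ℓ on K, and note that 1−y ≤ ρ^k.

If 1−y ≤ ρ, then (1+ρ)W ≥ Q coordinatewise, so ℓ(W) ≥ ℓ(Q)/(1+ρ).

Otherwise 1−y = σρ^l with 1 < σ ≤ ρ and 1 ≤ l ≤ k−1. The point Q′ = O + (Q−O)/σ lies in K and has second coordinate 1−ρ^l. Hence P_l ≥ Q′ coordinatewise, and

$$\ell(P_l)\ge 1+(\ell(Q)-1)/\sigma\ge \ell(Q)/\rho .$$

Lifting the points to portfolios and scaling them to price 1 proves the first assertion.

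Reflecting π gives k points for the case t < 0. Applying both constructions to −K gives 2k more. Together they handle a dense set of linear functionals, which proves the second assertion. □

A fund provider might hope to do much better by designing funds whose positions cancel when they are combined. The next theorem shows that this cannot improve the exponent.

**Theorem 2** (the loss of k funds). *Let k ≥ 1.*

(a) *Every deviation measure of finite asymmetry satisfies Λ_k⁺(𝒟) ≤ 1 + (1+κ)^{1/k}.*

(b) *If 𝒟 is law invariant and lower semicontinuous, then Λ_k⁺(𝒟) ≥ κ^{1/(k+1)}/14.*

(c) *For each η ∈ (0,1/k) there is c(k,η) > 0 such that every 𝒟 as in* (b) *satisfies*

$$\Lambda_k^+(\mathcal D)\ge c(k,\eta)\,\kappa^{1/k-\eta}.$$

*Parts* (b) *and* (c) *allow κ = ∞, and they need only markets with independent returns.*

**Proof.** Part (a) follows from Proposition 3. The lower bounds are trivial for κ = 1. Otherwise it suffices to prove them with κ replaced by any κ₀ ∈ (1,κ).

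With X_s from Proposition 2, we use markets of the form

$$r_s=-\theta_s+\rho^{-s}X_s,$$

where ρ > 1 and the θ_s are nonnegative and increasing. Then

$$f(x)\le1\quad\Longrightarrow\quad-\rho^s/\kappa_0\le x_s\le\rho^s. \tag{5}$$

At the rate r₀ = −τ < 0, the expected excess gain is Σx_s(τ−θ_s). Holding instrument i alone shows that

$$h(-\tau)\ge\rho^i(\tau-\theta_i). \tag{6}$$

By (5), a portfolio of nonpositive price with f ≤ 1 earns at most Σθ_sρ^s/κ₀. Consequently,

$$h(-\tau)>\sum_s\theta_s\rho^s/\kappa_0\quad\Longrightarrow\quad-\tau<\hat r_0^-. \tag{7}$$

*Proof of* (b). Define ρ by κ₀ = (2ρ)^{k+1}. We must show a loss of at least ρ/7, so we may assume ρ ≥ 7. Take θ_s = s and τ_i = i + 1/2 for s, i = 0, …, k. Since

$$\sum_{l=1}^k l\rho^l/\kappa_0\le \frac{k(k+1)}{2^{k+2}\rho}\le\frac1{2\rho},$$

all the rates −τ_i are below the threshold, by (6) and (7).

A subspace V of dimension at most k is orthogonal to some vector c with c_i = 1 = max_s|c_s| for some i. On V, the excess gain at the rate −τ_i equals Σz_s x_s, where z_s = i − s + (1−c_s)/2. Here z_i = 0, while

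$$0\le z_s\le i-s+1\ \text{ for } s<i,\qquad -(s-i)\le z_s\le0\ \text{ for } s>i.$$

So (5) gives

$$h_V(-\tau_i)\le\rho^i\Big(\sum_{l\ge1}(l+1)\rho^{-l}+\frac1{2\rho}\Big)\le\frac72\rho^{i-1}.$$

By (6), h(−τ_i) ≥ ρ^i/2. This proves (b).

*Proof of* (c). Fix q ≥ 3. Put n = kq, κ₀ = ρ^n, β = 1/(100n), and γ_j = β^{q+1−j} for j = 1, …, q. Divide the indices 1, …, n into consecutive blocks l = 0, …, k−1 of length q, and set

$$\theta_{lq+j}=l+\gamma_j,\qquad\tau_{lq+j}=l+2\gamma_j .$$

Thus θ_i < τ_i < θ_s whenever s > i. We claim that every V of dimension k has Λ⁺(V) ≥ cρ^{q−1}, where c > 0 depends only on k and q. Since ρ^{q−1} = κ₀^{1/k−1/n}, this implies (c) on taking q large.

*Step 1: a limiting subspace.* If the claim fails, there is a sequence of measures, markets and subspaces with Λ⁺(V)/ρ^{q−1} → 0. Then ρ → ∞. By (6) and (7), all the rates −τ_i are eventually below the threshold.

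For each i, take a portfolio x attaining h_V(−τ_i). By (6), its ℓ₁ norm satisfies ‖x‖/ρ^{i−q+1} → ∞. Normalize these portfolios and pass to a subsequence along which they and the subspaces converge. We obtain a k-dimensional subspace U and unit vectors x¹, …, x^n ∈ U. Positivity of the excess gains and (5) give

$$\sum_s x^i_s(\theta_s-\tau_i)\le0, \tag{8}$$

$$x^i_s=0\ \text{ for } s\le i-q+1,\qquad x^i_s\ge0\ \text{ for } s\le n-q+i+1. \tag{9}$$

*Step 2: leading indices.* Call the first nonzero position of a vector its leading index. The nonzero vectors of U have exactly k different leading indices.

For i ≥ q−1, the vector x^i is nonnegative. By (8) and (9), its leading index lies in [i−q+2, i]. So every run of q−1 consecutive indices contains a leading index of U. Each block therefore contains exactly one, say p_l = lq + j_l, and

$$2\le j_l\le q-1,\qquad j_l<j_{l-1}\ \text{ for } l\ge1.$$

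If k = 1, then U is spanned by x^n ≥ 0. By (9), the vector x^{j₀−1} is nonnegative at j₀, so it is a positive multiple of x^n. This contradicts (8). Assume from now on that k ≥ 2, and put γ = γ_{j₀}.

*Step 3: vectors vanishing on block 0.* Let U′ = {x ∈ U : x_{j₀} = 0}. This hyperplane of U consists of the vectors that vanish on all of block 0.

For l = 1, …, k−1, let y^l = x^i with i = p_{l−1}+q−1 = lq + j_{l−1} − 1. It is a nonnegative unit vector with leading index p_l, so the y^l form a basis of U′. By (8),

$$\sum_s y^l_s(\theta_s-l)\le2\gamma_{j_{l-1}-1}\le2\beta\gamma .$$

All terms on the left are nonnegative. Hence y^l has at least 3/4 of its mass in block l, and y^l_{n−q+j} ≤ 2βγ/γ_j. The first fact gives ‖Σc_l y^l‖ ≥ ½Σ|c_l|. The second then gives

$$|z_{n-q+j}|\le4\beta\,\frac{\gamma}{\gamma_j}\,\|z\|\qquad\text{for } z\in U',\ 1\le j\le q. \tag{10}$$

*Step 4: the rates indexed by block 0.* Let j₀−1 ≤ i ≤ q. By (9), the vector x^i can be negative only at positions n−q+j with j > j₀.

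Let a_i be its sum over block 0. Let P_i and N_i be its positive and negative masses outside block 0. There, 1/2 ≤ θ_s − τ_i ≤ k. So (8) implies

$$(\gamma-2\gamma_i)a_i+\tfrac12P_i\le kN_i. \tag{11}$$

If a_i = 0, then x^i ∈ U′, and (10) gives N_i ≤ 4qβ. By (11), this would mean 1 = P_i + N_i ≤ 12nβ, which is false. We may therefore rescale these vectors so that a_i = 1.

Take x = x^{j₀−1}, with masses P and N. By (11),

$$\gamma+P\le2kN .$$

In particular N > 0, and some j > j₀ has x_{n−q+j} ≤ −N/q. Now take x′ = x^{j−1}, with masses P′ and N′. By (9) and (11),

$$x'_{n-q+j}\ge0,\qquad P'\le2kN'+4\beta\gamma_j .$$

The sum over block 0 is a nonzero linear functional on U that vanishes on the hyperplane U′. Hence z = x′ − x belongs to U′. Since z_{n−q+j} ≥ N/q, inequality (10) gives 0 < N ≤ 4qβ(γ/γ_j)‖z‖. Using γ ≤ γ_j and γ ≤ 2kN in turn, we get

$$N\le4q\beta\|z\|,\qquad\gamma_j\le8n\beta\|z\|.$$

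Applying (10) at the positions where x′ = x + z can be negative gives N′ ≤ N + 4qβ‖z‖ ≤ 8qβ‖z‖. As z vanishes on block 0,

$$\|z\|\le P+N+P'+N'\le3k(N+N')+4\beta\gamma_j\le(36n\beta+32n\beta^2)\|z\|<\|z\|.$$

This contradiction proves the claim. □

For CVaR deviation and fixed k, the worst-case loss on master funds is thus α^{−1/k+o(1)} as α → 0. Part (b) has a weaker exponent than (c), but its constant does not depend on k. That will matter in counting funds.

## 6 Determination of the Number of Funds

We write ≲ and ≍ for bounds up to positive constants depending only on m. Put

$$\Psi_2(\kappa,\varepsilon)=1+\frac{\log(1+\kappa)}{\log(1+\sqrt\varepsilon)},\qquad
\Psi_m(\kappa,\varepsilon)=\Big(1+\frac1{\sqrt\varepsilon}\Big)\Big(1+\frac\kappa\varepsilon\Big)^{(m-2)/2}\quad(m\ge3).$$

For m ≥ 3, the next proof uses two known ideas. One is the packing of shrunken symmetric regions [9]. The other is the reciprocal relation between the volume of a cap and that of a region in the polar body [1, 2, 12]. We prove the forms we need. The improved dependence on κ comes from sorting the regions by two distances from the origin, one in the body and one in its polar.

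**Proposition 4** (polytopes about an off-center origin). *Let m ≥ 2, and let K ⊂ ℝ^m be a convex body with 0 in its interior and −K ⊂ κK. For each ε > 0 there is a set Y ⊂ K with K ⊂ (1+ε) conv Y and |Y| ≲ Ψ_m(κ,ε).*

**Proof.** Apply John's theorem to conv(K ∪ −K) ⊂ κK. After a linear change of variables,

$$\delta B\subset K\subset B,\qquad\delta=1/(\kappa\sqrt m), \tag{12}$$

where B is the unit ball. The polar body satisfies B ⊂ K° ⊂ B/δ. For ε ≤ 1 it suffices to arrange that

$$\max_{v\in Y}v^\top y\ge1-\varepsilon/2\quad\text{for every }y\in\partial K^\circ. \tag{13}$$

*The case m = 2.* For ε ≥ 2, use Proposition 3 with k = ⌈log(1+κ)/log ε⌉. The range 1 < ε < 2 follows from ε = 1. So let ε ≤ 1. By approximating from inside and adjusting constants, we may assume that ∂K is smooth with positive curvature.

Let x(t) ∈ ∂K have outer normal at angle t. Let y(t) ∈ ∂K° be that normal, scaled so that x(t)ᵀy(t) = 1. Consider the measure

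$$d\nu=\big(|x'|/|x|+|y'|/|y|\big)\,dt .$$

A convex curve has length at most 2πs inside a disc of radius s. Summing over dyadic annuli shows that ν has total mass ≲ log(2/δ). Cut the parameter circle into ≲ log(2/δ)/√ε intervals of mass at most τ = √ε/3. Let Y consist of the points x(t₀) at their initial endpoints.

The directions of x′ and y′ are those of y and x, respectively, turned counterclockwise through a right angle. For a and b in the same interval it follows that

$$x'(a)^\top y'(b)=\frac{|x'(a)|\,|y'(b)|}{|y(a)|\,|x(b)|}\;y(a)^\top x(b)\le e^{\tau}\,\frac{|x'(a)|}{|x(a)|}\,\frac{|y'(b)|}{|y(b)|}.$$

Integrating over a, b ∈ [t₀,t] gives

$$1-x(t_0)^\top y(t)\le(x(t)-x(t_0))^\top(y(t)-y(t_0))\le e^\tau\tau^2\le\varepsilon/2 .$$

This is (13).

*The case m ≥ 3 with ε ≤ 1.* Put η = ε/4. For y ∈ ∂K°, choose x_y ∈ K with x_yᵀy = 1, and form the cap Γ = {x ∈ K : xᵀy ≥ 1−η}. John's theorem gives a point p and an origin-centered ellipsoid G with p+G ⊂ Γ ⊂ p+mG. Set

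$$q=(1-\eta)y,\qquad W=\Big\{w\in\frac{\eta}{4m}G^\circ:\ |w^\top x_y|\le\eta/2\Big\}.$$

We claim that q+W ⊂ K°. For x ∈ K, let τ = 1 − xᵀy and M = max{1, τ/η}. Then x_y + (x−x_y)/M ∈ Γ, so x − x_y ∈ 2mMG. Hence every w ∈ W satisfies

$$|w^\top x|\le\eta/2+M\eta/2\le\eta+(1-\eta)\tau=1-q^\top x,$$

as claimed.

Both x_y and (1−η)x_y lie in Γ, so ηx_y ∈ 2mG. Thus |wᵀx_y| ≤ 1/2 on the whole ellipsoid (η/4m)G°. The central slab W therefore has at least the fraction η of its volume, and

$$\operatorname{vol}G\cdot\operatorname{vol}W\gtrsim\eta^{m+1}. \tag{14}$$

For a ∈ p+G and b ∈ q+W, the point 2q−b also lies in K°. Consequently

$$1-a^\top b\le2(1-a^\top q)\le4\eta. \tag{15}$$

Assign y to the class (s,t), where s and t are the powers of 2 with

$$s/2<\max_{p+G}|a|\le s,\qquad t/2<\max_{q+W}|b|\le t .$$

Then s ≤ 1 and t < 2/δ. By (15), the set p+G lies in the part R_{st} of K ∩ sB within distance 8η/t of ∂K. Likewise, q+W lies in the part R′_{st} of K° ∩ tB within distance 8η/s of ∂K°.

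The volume of an inner boundary layer of a convex body is at most its thickness times the surface area. Applying this to K ∩ sB and K° ∩ tB gives

$$\operatorname{vol}R_{st}\lesssim\eta s^{m-1}/t,\qquad\operatorname{vol}R'_{st}\lesssim\eta t^{m-1}/s .$$

Together with (14), this provides a number

$$n_{st}\asymp\eta^{-(m-1)/2}(st)^{(m-2)/2}$$

such that each y in the class satisfies vol G ≥ vol R_{st}/n_{st} or vol W ≥ vol R′_{st}/n_{st}.

Among the y of the first kind, take a maximal family with disjoint sets p+G/3, and put their centers p in Y. Among those of the second kind, take a maximal family with disjoint sets q+W/3, and put their points x_y in Y. Each family has at most 3^m n_{st} members. As m ≥ 3, the sums over s and t are geometric, and

$$|Y|\lesssim\varepsilon^{-(m-1)/2}\delta^{-(m-2)/2}. \tag{16}$$

To check (13), let an affine function be nonnegative on a centrally symmetric convex set. On the concentric one-third copy, it lies between 2/3 and 4/3 of its central value. So if the function is nonnegative on two such sets and their one-third copies meet, the two central values differ by a factor of at most 2.

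For y of the first kind, p+G/3 meets a selected set p′+G′/3. The function a ↦ 1 − aᵀy gives 1 − p′ᵀy ≤ 2η. For y of the second kind, q+W/3 meets the set belonging to a selected y′. The function b ↦ 1 − x_{y′}ᵀb gives x_{y′}ᵀq ≥ 1−2η, and hence x_{y′}ᵀy ≥ 1−2η. This proves (13).

*The case m ≥ 3 with ε > 1.* The proof of (16) used only the inclusions in (12). Consider

$$K'=\operatorname{conv}\Big(\tfrac{2}{1+\varepsilon}K\cup\delta B\Big)\subset K.$$

It lies between origin-centered balls whose radii have ratio ≲ 1+κ/ε. Approximate it within a factor 2, using (16). Then K ⊂ (1+ε) conv Y and |Y| ≲ (1+κ/ε)^{(m−2)/2}. □

**Theorem 3** (the number of funds). *Let 𝒟 have finite asymmetry κ.*

(a) *For all m ≥ 2 and ε > 0, N_m(𝒟,ε) ≲ Ψ_m(κ,ε).*

(b) *If 𝒟 is law invariant and lower semicontinuous and ε ≥ 1/44, then N⁺(𝒟,ε) ≍ N₂(𝒟,ε) ≍ Ψ₂(κ,ε).*

(c) *For CVaR deviation with α ≤ 1/2, and for all m ≥ 2 and ε > 0,*

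$$N_m(\mathcal D_\alpha,\varepsilon)\asymp\Psi_m(\kappa,\varepsilon),\qquad N^+(\mathcal D_\alpha,\varepsilon)\asymp\Psi_2(\kappa,\varepsilon).$$

**Proof.** Part (a) follows from Proposition 4. For (b), Theorem 2(b) gives

$$N^+(\mathcal D,\varepsilon)+1\ge\frac{\log\kappa}{\log(14(1+\varepsilon))}.$$

For ε ≥ 1/44, the denominator is comparable to log(1+√ε). Since 1 ≤ N⁺ ≤ N₂, part (b) follows. The remaining lower bounds in (c) are proved in Section 7. □

Some restriction on ε in (b) is necessary, since two funds are exact for standard deviation.

**Corollary** (existence of approximate fund theorems). *For a law-invariant, lower semicontinuous deviation measure, the following are equivalent:*

(i) *κ(𝒟) is finite;*

(ii) *Λ_k⁺(𝒟) is finite for some k;*

(iii) *N_m(𝒟,ε) is finite for all m ≥ 2 and ε > 0.*

*All three fail for lower semideviation and for the lower range.*

**Proof.** Theorem 3(a) gives (i) ⇒ (iii). The inequality Λ⁺ ≤ Λ gives (iii) ⇒ (ii). Theorem 2(b) gives (ii) ⇒ (i). The two named measures are law invariant and lower semicontinuous, and have κ = ∞. □

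## 7 CVaR Examples Requiring Many Funds

We now build markets of the form (4) in which each instrument is the best choice for some objective, and neither long nor short positions in the others can replace it. In such a market, no reduction in the number of funds is possible at the given tolerance.

**Proposition 5** (irreplaceable instruments). *In the market (4), let ξ₁, …, ξ_n ∈ ℝ^m and 0 < θ < 1. Suppose that the numbers M_{ij} = ξ_iᵀv_j satisfy M_{ii} = 1 and*

$$1-\theta-\kappa\theta\le M_{ij}\le2\theta-1\quad\text{for }j\ne i. \tag{17}$$

*Then every subspace V of dimension less than n has an index i such that ξ_iᵀv ≤ θ on K_V. In particular, Λ(V) ≥ 1/θ.*

**Proof.** In the coordinates u, the subspace is orthogonal to some c with c_i = 1 = max_j|c_j|. On V,

$$\xi_i^\top Tx=\sum_j\big(M_{ij}-(1-\theta)c_j\big)u_j\le\theta\sum_j\varphi(u_j),$$

because every coefficient lies in [−κθ,θ]. On the other hand, v_i ∈ K and ξ_iᵀv_i = 1. □

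Index the instruments by pairs (s,z) ∈ ℝ × ℝ^{m−2}, and take

$$v(s,z)=e^s\big(1,\,-s-|z|^2,\,z\big),\qquad \xi(s,z)=e^{-s}\big(1+s-|z|^2,\,1,\,2z\big).$$

With t = s − s′, we have

$$\xi(s',z')^\top v(s,z)=e^t\big(1-t-|z-z'|^2\big). \tag{18}$$

Suppose the indices lie on a grid of spacing τ ≤ 1, and put θ = 1 − τ²/11. For |t| ≥ τ,

$$1-e^t(1-t)=\int_0^t ae^a\,da\ge\frac{\tau^2}{2e}\ge\frac{2\tau^2}{11}.$$

For t = 0 and z ≠ z′, the value in (18) is at most 1−τ². So the upper inequality in (17) holds. The lower one holds whenever all the values in (18) are at least −κ/2.

**Two constraints.** Let m = 2 and S = 1 + (log κ)/4. For an integer k ≥ S, take τ = S/k and the k+1 indices s = 0, τ, …, S. With σ = S−1, the values in (18) are at least

$$-\sigma e^{1+\sigma}=-\kappa\, e\,\sigma e^{-3\sigma}\ge-\kappa/3 .$$

Thus Proposition 5 applies. The functional ξ(s) is a positive multiple of the excess gain at the rate r₀ = −1−s.

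These rates are below the threshold. Indeed, for small η > 0, all the numbers e^s(1−η−s) lie in [−κ(1−η), 1−η], so h(−1+η) < 1. A portfolio of nonpositive price gains nothing when the rate is lowered, whereas h(−1−s) ≥ e^s ≥ 1. We conclude that

$$\Lambda_k^+(\mathcal D_\alpha)\ge1+\frac{S^2}{11k^2}\quad\text{for all }k\ge S. \tag{19}$$

Let ε < 1/44. Applying (19) with k = ⌈S⌉ ≤ 2S shows that N⁺(𝒟_α,ε) > S. Applying it with k = N⁺(𝒟_α,ε) then gives

$$N^+(\mathcal D_\alpha,\varepsilon)\ge S/\sqrt{11\varepsilon}\gtrsim\Psi_2(\kappa,\varepsilon).$$

Larger ε are covered by Theorem 3(b).

**More constraints, small tolerance.** Let m ≥ 3 and ε ≤ 1/12. Put τ = √(12ε) and L = √(κ/(6m)). If τ > L, then Ψ_m is bounded in terms of m, and there is nothing to prove.

Otherwise take all points of the grid τℤ^{m−1} in [0,1] × [0,L]^{m−2}. The vectors v(s,z) span ℝ^m, and the values in (18) are at least −eκ/6 ≥ −κ/2. Every proper subspace therefore has loss at least 1 + τ²/11 > 1+ε. Hence

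$$N_m(\mathcal D_\alpha,\varepsilon)\ge n\ge\tau^{-1}(L/\tau)^{m-2}\gtrsim\Psi_m(\kappa,\varepsilon).$$

**More constraints, large tolerance.** Let m ≥ 3 and ε > 1/12. This time put θ = 1/(2+ε) and L = √(κθ/m). Note that κ/ε ≤ 25κθ. If L < 4, then Ψ_m is again bounded.

Otherwise take s = 0 and all z ∈ [0,L]^{m−2} with even integer coordinates. Each coordinate takes at least three values, so the vectors v(0,z) span ℝ^m. The off-diagonal values in (18) lie in [1−κθ, −3], so (17) holds. Every proper subspace has loss at least 2+ε, and

$$N_m(\mathcal D_\alpha,\varepsilon)\ge n\ge(L/2)^{m-2}\gtrsim\Psi_m(\kappa,\varepsilon).$$

This completes the proof of Theorem 3. □

Every κ ≥ 1 has the form (1−α)/α, and the vertices of an approximating polytope yield funds. These examples therefore also show that Proposition 4 has the optimal order for all κ and ε, in every fixed dimension.

## 8 Conclusions

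For law-invariant, lower semicontinuous deviation measures, an approximate substitute for the two-fund theorem exists across all markets exactly when the asymmetry is finite. CVaR deviation has one. At a fixed tolerance, the number of funds it needs grows only logarithmically in 1/α, although a single further linear constraint makes the growth polynomial. Lower semideviation has none, even with independent returns.

These are worst-case statements, and a particular market may need far fewer funds. We have not determined the best constants in Theorem 3, or the exact size of the subpolynomial factor between the bounds in Theorem 2(a) and (c).
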